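# Limits on narrowing nonparametric bounds for vaccine effects with a prognostic covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

When adverse events (AEs) break the blinding of a vaccine trial and participants' beliefs are confounded with infection, vaccine efficacy (VE) can in general only be bounded. Recently proposed linear programming (LP)-based bounds are very wide for rare infections. We study how far they can be narrowed without monotonicity assumptions, when a $K$-level AE is an instrument for belief and a $J$-level covariate, independent of the confounder, affects only infection.

If no stratum has an attack rate above $\varepsilon$, no valid method shortens the bounds on any risk by more than $\min\{K,4J\}\varepsilon$, provided both beliefs have at least this probability at every AE level. This ceiling is attained when $J=K\ge3$, and with on the order of $1/\varepsilon$ levels the immunological and total VEs can be point identified.

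In the worst case, however, none of this gain can be obtained efficiently. Fix a cap on the attack rate and an accuracy. For arbitrarily large $K$, every valid LP of size subexponential in $K$ fails to improve the original bounds at all in some trial that determines these VEs to that accuracy. Unless P = NP, the same holds for every valid deterministic polynomial-time algorithm. An LP of exponential size gives the sharp bounds.

## 1 Introduction

Participants in a vaccine trial may infer their assignment from AEs and change their behavior accordingly. Stensrud et al. (2024) defined VEs that separate the immunological effect of vaccination from this behavioral effect, and identified them from measurements of belief. Axelrod et al. (2025) allowed an unmeasured common cause of belief and infection, and derived nonparametric bounds.

Their LP-based bounds make use of the AE under their Figure 3a, in which it is an instrument for belief. Even there, without monotonicity, all three lower limits in their semi-synthetic COVID-19 example are below $-1000\%$. We ask how much of this width a better analysis could remove. The analyst may use a detailed AE record and a prognostic covariate. Their Appendix N, in a diagram that omits the AE, lists such a covariate among those that do not narrow the bounds.

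Several refinements are available. The bounds under Figure 3a have the form of the natural bounds of Robins (1989) and Manski (1990). Balke and Pearl (1997) sharpened the natural bounds, and Richardson and Robins (2014) gave a closed form for instruments with any number of levels. Instrumental variable bounds can also be averaged over covariate strata (Cai et al., 2007). The averaged Balke–Pearl bounds are sharp when the role of the covariate is unrestricted (Levis et al., 2023), but need not be sharp once its place in the graph is specified (Jonzon et al., 2025).

Obstacles to exact sharpness are also known. Sharp bounds are NP-hard to compute when the graph is part of the input (Zaffalon et al., 2024). In multivalued instrumental variable models, no polynomial-size list of linear expressions is sharp (Boushehrian et al., 2026). The related correlation polytopes are intractable as well (Pitowsky, 1991; Fiorini et al., 2015). These results do not exclude a tractable method that recovers most, or at least some, of the available improvement.

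We exclude such a method in one fixed graph with binary assignment, belief and outcome. We first find the largest possible improvement for rare infections, and show that it can amount to point identification. We then construct trials in which the VEs are nearly identified, yet a given subexponential LP or, unless P = NP, a given polynomial-time algorithm cannot exclude a single value allowed by Axelrod et al. (2025). For instance, the attack rate can be at most 1% in every stratum, with all three VEs determined to lie between 89% and 91%, while the reported intervals still contain $[-4910\%,\,99.8\%]$.

Section 2 reviews the framework, and Section 3 explains where additional information can come from. Section 4 gives the ceiling and the identification result, and Section 5 gives the lower bounds. Section 6 presents a numerical example. All proofs are in the Appendix.

## 2 Review of the existing framework

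### 2.1 Notation

Let $A\in\{0,1\}$ be the assignment, $B\in\{0,1\}$ the belief of being vaccinated, and $Y\in\{0,1\}$ infection. The message $M$ equals $-1$ in the blinded trial. It equals $0$ or $1$ if participants are told that they received placebo or vaccine. The AE record $S$ has $K$ levels, such as profiles of graded symptoms. The covariate $L$ has $J$ levels, and $U$ is unmeasured.

**Assumption 1** (Causal structure). The variables $A,L,U$ and an error term $e_S$ are mutually independent, and
$$S=f_S(A,e_S),\qquad B=\begin{cases}f_B(S,U),&M=-1,\\ M,&M\in\{0,1\},\end{cases}\qquad Y=f_Y(A,B,L,U).$$

Here $U$ is unrestricted and includes the error terms of $B$ and $Y$. For $K=2$ and $J=1$, this is Figure 3a of Axelrod et al. (2025). For the blinded trial, write
$$w_l=\Pr(L=l),\qquad \pi_{b.s}=\Pr(B=b\mid S=s),$$
$$p_{1b.asl}=\Pr(Y=1,B=b\mid A=a,S=s,L=l),\qquad p_{1b.as}=\sum_l w_l\,p_{1b.asl}.$$

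**Assumption 2** (Positivity). Every stratum $(a,s,l)$ has positive probability, and every $\pi_{b.s}$ is positive.

Both assumptions are maintained throughout. We call $P=(w,\pi,p)$ *compatible* if some model satisfying them generates it.

### 2.2 Causal estimands

Let $\mu_{am}=E(Y^{a,m})$ be the risk under assignment $a$ and message $m$, for $a,m\in\{0,1\}$. The immunological and total VEs are
$$VE(m)=1-\frac{\mu_{1m}}{\mu_{0m}},\qquad VE_T=1-\frac{\mu_{11}}{\mu_{00}}.$$
The *identified set* $\mathcal I(P)$ consists of the vectors $\mu=(\mu_{am})$ of all models that generate $P$.

### 2.3 Existing bounds

Let $\mathcal B(P)$ be the four-dimensional box
$$\max_s p_{1m.as}\;\le\;\mu_{am}\;\le\;\min_s\{p_{1m.as}+1-\pi_{m.s}\}.\tag{1}$$
It contains $\mathcal I(P)$. The bounds in Proposition 3 of Axelrod et al. (2025), with $s$ running over all $K$ levels, are the ranges of the VEs over $\mathcal B(P)$. We call these the *original bounds*.

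## 3 Motivation for narrower bounds

Write $B(s)=f_B(s,U)$, and define the events
$$D^b_s=\{B(s)=b\},\qquad E^{ab}_l=\{f_Y(a,b,l,U)=1\}.$$
Then
$$\pi_{b.s}=\Pr(D^b_s),\qquad p_{1b.asl}=\Pr(E^{ab}_l\cap D^b_s),\qquad \mu_{am}=\sum_l w_l\Pr(E^{am}_l).\tag{2}$$
Conversely, any events $D^1_s$ and $E^{ab}_l$ on a probability space define a model.

Let $N_m=\bigcap_sD_s^{1-m}$ be the participants who would not hold belief $m$ at any AE level. Adding any part of $N_m$ to $E^{am}_l$ leaves $P$ unchanged. In the other direction,
$$\Pr(E^{am}_l)\le \Pr(N_m)+\sum_s p_{1m.asl}.\tag{3}$$
For rare infections, narrow bounds therefore require evidence that $N_m$ is small. The infections in one stratum of $L$ reveal the belief patterns of only a few participants. But all strata share the distribution of $(B(s))_s$, so evidence from different strata can accumulate.

## 4 The largest possible improvement

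### 4.1 A ceiling for rare infections

Let $\varepsilon>0$ bound all the $p_{1b.asl}$. The largest attack rate among the strata $(a,s,l)$ is one such bound. Put
$$\nu=\min\{K,4J\},\qquad \beta=\min_{b,s}\pi_{b.s}.$$

**Proposition 1.** *Suppose that $\nu\varepsilon\le\beta$.*

1. *The set $\mathcal I(P)$ contains a box whose $(a,m)$ side has left endpoint at most $\nu\varepsilon$ and length $1-\max_s\pi_{m.s}-\nu\varepsilon$. If $\nu=4J$, the left endpoint can be taken to be $\sum_lw_l\max_sp_{1m.asl}$.*
2. *No valid bounds shorten a side of (1) by more than $\nu\varepsilon$. If also $2\nu\varepsilon\le\beta$, no valid bounds exclude zero for any of the three VEs.*
3. *For every $J=K\ge3$ and $\varepsilon\le1/(2K)$, there is a compatible $P$ for which each side of (1) has length $1/2$ and each sharp interval for $\mu_{am}$ has length exactly $1/2-K\varepsilon$.*

With a binary AE and $2\varepsilon\le\beta$, the original bounds on each risk can thus be shortened by at most $2\varepsilon$, however detailed the covariate. Establishing that the vaccine protects requires $\min\{K,4J\}>\beta/(2\varepsilon)$.

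### 4.2 Point identification

With on the order of $1/\varepsilon$ levels, the beliefs and the infections among placebo recipients who believe they were vaccinated can be enough to guarantee identification of all four risks.

**Proposition 2.** *Let $J=2h$, and label the levels of $L$, and $J$ of the levels of $S$, by the integers modulo $J$. Suppose that $P$ is compatible and that, for all such $s$ and $l$,*
$$\pi_{1.s}=\frac12,\qquad p_{11.0sl}=\frac1J\,\mathbb I\{s-l\in\{0,\dots,h-1\}\}.$$
*Then $\mu_{am}=\sum_{s\in\{0,h\}}p_{1m.as}$ for all $a$ and $m$.*

The data force two AE profiles to induce opposite beliefs in every participant.

## 5 Lower bounds for procedures that narrow the bounds

### 5.1 A family of trials

A *rectangle* is a nonzero matrix $R=uv^\top$ with $u,v\in\{0,1\}^n$. For a nonnegative $n\times n$ matrix $C$, let
$$\omega(C)=\min\Big\{\sum_R\lambda_R:\ C=\sum_R\lambda_RR,\ \lambda_R\ge0\Big\}.$$
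For a binary matrix, this is the fractional biclique partition number.

Fix an integer $k\ge3$ and rational numbers $\theta,\delta\in(0,1)$, and put $\kappa=1/(2k+2)$. The levels of $S$ are $r_0,r_1,z$ and the pairs $(i,j)$ with $1\le i\le k$ and $1\le j\le n$. The levels of $L$ are $0$ and the same pairs. Thus $K=kn+3$ and $J=kn+1$. Let $w_0=1-\delta\kappa/2$, and divide the remaining probability equally.

Define $P(C)$ by $\pi_{b.r_b}=3/4$ for $b=0,1$, by $\pi_{b.s}=1/2$ for $s\notin\{r_0,r_1\}$, and by
$$p_{1b.asl}=\theta^a\kappa\times\begin{cases}1,&s=r_b,\\ C_{jj'},& l=(i,j)\text{ and } s=(i,j')\text{ for some } i,\\ 0,&\text{otherwise.}\end{cases}$$

**Proposition 3.** *Suppose that $\omega(C)\le1$.*

1. *The distribution $P(C)$ is compatible, and every stratum $(a,s,l)$ has attack rate at most $1/(k+1)$. The box (1) is $\mathcal B^*=\prod_{a,m}[\theta^a\kappa,\ \theta^a\kappa+1/4]$.*
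2. *If $\omega(C)\le1/3$, then $\mathcal I(P(C))=\mathcal B^*$.*
3. *If $P'$ is compatible and each of its coordinates is within $\xi\ge0$ of that of $P(C)$, then every $\mu\in\mathcal I(P')$ satisfies*
$$-\xi\le\mu_{am}-\theta^a\kappa\le\frac{1-\omega(C)}2+\frac{\delta\kappa}2+K^3\xi .$$

By part 1, the original bounds for each of the three VEs are
$$\Big[\,1-\theta-\frac{k+1}2,\ \ 1-\frac{2\theta}{k+3}\,\Big].\tag{4}$$

Call $P(C)$ *nearly identifying* if $1-\delta\kappa\le\omega(C)\le1$. In that case, part 3 with $\xi=0$ gives $\theta^a\kappa\le\mu_{am}\le(\theta^a+\delta)\kappa$. Each risk ratio then lies in $[\theta/(1+\delta),\theta+\delta]$, so every model that generates $P(C)$ has
$$VE(0),\ VE(1),\ VE_T\ \in\ [1-\theta-\delta,\ 1-\theta+\delta].\tag{5}$$
The term $K^3\xi$ shows that near identification needs neither exact zeros nor more than polynomial precision. The figures in the Introduction correspond to $k=99$, $\theta=0.1$ and $\delta=0.01$.

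### 5.2 LP-based procedures

Fix the levels of $S$ and $L$ and the weights $w$. An *LP procedure* is a system of linear equations and inequalities in $(\pi,p,\mu)$ and any number of auxiliary variables. Its *size* is the number of inequalities. Its *output* at $P$ is the set of $\mu$ for which the system is solvable. It is *valid* if the output contains $\mathcal I(P)$ for every compatible $P$.

The box (1) is an LP procedure of size $8K$. The Richardson–Robins bounds, averaged over $L$, have size $O(JK^2)$.

The usual response-type construction gives a sharp procedure of size $8J2^K$. For each $x\in\{0,1\}^K$, introduce the probability $\alpha_x$ of belief pattern $x$ and the probability $e^{ab}_{lx}$ of its intersection with $E^{ab}_l$. Impose $0\le e^{ab}_{lx}\le\alpha_x$, $\sum_x\alpha_x=1$ and (2).

**Proposition 4.** *There are absolute constants $c>0$ and $n_0$ with the following property. Take the levels and weights of Section 5.1 with $n\ge n_0$. For every valid LP procedure of size at most $2^{cn}=2^{c(K-3)/k}$, there is a nearly identifying $P(C)$ at which the output contains all of $\mathcal B^*$.*

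At that trial the procedure cannot improve on (4), although (5) holds. No complexity assumption is needed. For a fixed cap on the attack rate, size $2^{\Theta(K)}$ is therefore necessary to guarantee any improvement on these trials, and sufficient to obtain all of it.

### 5.3 Polynomial-time procedures

We next allow nonlinear methods. An algorithm is *valid* if, for every compatible rational $P$ with positive lower limits in (1), it returns three closed intervals containing the ranges of the three VEs over $\mathcal I(P)$. The endpoints are rational or infinite. Nothing is required of it on other inputs.

**Proposition 5.** *Suppose that $\mathrm P\ne\mathrm{NP}$, and fix $k,\theta,\delta$. For every valid deterministic polynomial-time algorithm, there are nearly identifying rational $P(C)$, with $n$ arbitrarily large, at which each of the three returned intervals contains (4).*

## 6 Numerical example

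Let $L$ and a latent type $U_0$ be independent and uniform on the integers modulo 100. There are 100 AE profiles and one further level for no AE. Without an AE, participants believe they were vaccinated with probability $0.1$, independently of $U_0$. With profile $s$, they believe so exactly when $s-U_0\in\{0,\dots,49\}$.

Infection is possible only when $U_0=L$. It then has probability $1$, $0.8$, $0.6$ and $0.48$ for $(a,b)=(0,1),(0,0),(1,1)$ and $(1,0)$, respectively. All stratum attack rates are at most 1%, and Proposition 2 applies.

**Table 1.** Bounds in percent.

| | $VE(0)$ | $VE(1)$ | $VE_T$ |
|---|---|---|---|
| Original bounds | $[-1349,\ 96.0]$ | $[-9960,\ 99.4]$ | $[-6886,\ 97.2]$ |
| Any stratum-averaged bounds contain | $[-710,\ 92.9]$ | $[-4560,\ 98.7]$ | $[-5725,\ 91.1]$ |
| Sharp bounds | $\{40\}$ | $\{40\}$ | $\{25\}$ |

The second row applies part 1 of Proposition 1 within each stratum of $L$, with $J=1$ and $\varepsilon=0.01$. It covers every method that bounds the risks from one stratum at a time and then averages them. The identifying information appears only when the strata are analyzed jointly.

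## 7 Discussion

For rare infections, the width of the original bounds has two different explanations. When the AE record or the covariate has few levels relative to $\beta/\varepsilon$, the data contain little further information. When both have many levels, the data may determine the VEs, but no small LP is guaranteed to extract any of that information. Unless P = NP, neither is any polynomial-time algorithm.

These are worst-case results for constructed distributions, and simple refinements may still help in a particular trial. The gains rely on the strong requirements that the AE is an instrument and that the covariate is independent of the confounder and does not affect belief. We have not studied the monotonicity-based bounds of Axelrod et al. (2025).

One quantitative gap remains. For an attack rate $\varepsilon$, the exponent in Proposition 4 has order $\varepsilon K$, whereas that of the sharp LP has order $K$. They match for fixed $\varepsilon$, but we do not know the correct dependence on $\varepsilon$.

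# Appendix

All constructions use an atomless probability space, so events can be subdivided freely. Relations between events hold up to null sets.

## A Proof of Proposition 1: the ceiling

**Part 1.** We first generate all observed infections within a reserved part of the population.

If $\nu=K$, reserve $2K$ disjoint groups $T_{bs}$, each of mass $\varepsilon$. This is possible because $2K\varepsilon\le2\beta\le1$. On $T_{bs}$, set $B(s)=b$ and $B(s')=1-b$ for $s'\ne s$. Let $E^{ab}_l$ consist of a part of mass $p_{1b.asl}$ of each $T_{bs}$. At every AE level, the reserved mass holding either belief is $\varepsilon+(K-1)\varepsilon=K\varepsilon$.

If $\nu=4J$, reserve instead a separate interval of length $\varepsilon$ for each $(a,b,l)$. On it, set $B(s)=b$ exactly on the initial segment of length $p_{1b.asl}$. Let $E^{ab}_l$ be the longest of these segments, so that $\Pr(E^{ab}_l)=\max_sp_{1b.asl}$.

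In either case, the equations for $p$ in (2) hold and $\Pr(E^{ab}_l)\le\nu\varepsilon$. Let $\rho_{b.s}$ be $\pi_{b.s}$ minus the reserved mass with $B(s)=b$. Then $\rho_{b.s}\ge\pi_{b.s}-\nu\varepsilon\ge0$, and $\rho_{0.s}+\rho_{1.s}$ is the unreserved mass.

Represent the unreserved population as an interval, and set $B(s)=1$ exactly on its initial segment of length $\rho_{1.s}$. This reproduces $\pi$. The unreserved part of $N_m$ has mass
$$\min_s\rho_{1-m.s}\ge1-\max_s\pi_{m.s}-\nu\varepsilon .$$
Any portion of it can be added to $E^{am}_l$ for all $l$, separately for each $(a,m)$, without changing $P$. This gives the box.

**Part 2.** Each side of (1) has length at most $1-\max_s\pi_{m.s}$, which gives the first claim. If $2\nu\varepsilon\le\beta$, each side of the box in part 1 starts in $[0,\nu\varepsilon]$ and has length at least $\nu\varepsilon$. Hence $\mathcal I(P)$ contains the point at which all four risks equal $\nu\varepsilon$.

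**Part 3.** Give $S$ and $L$ the same labels. Take $w_l=1/K$, $\pi_{b.s}=1/2$ and $p_{1b.asl}=\varepsilon\,\mathbb I\{s=l\}$. The construction in part 1 shows that this $P$ is compatible. Each side of (1) is $[\varepsilon/K,\ \varepsilon/K+1/2]$.

In any model generating $P$, the event $F^b_l=E^{0b}_l\cap D^b_l$ has mass $\varepsilon$, and on it $B(s)=b$ only for $s=l$. Fix $s$. Since $K\ge3$, the events $N_m$, $F^{1-m}_s$ and $F^m_l$ for $l\ne s$ have distinct belief patterns. All of them lie in $D^{1-m}_s$, so $\Pr(N_m)\le1/2-K\varepsilon$.

By (2) and (3), $\varepsilon\le\mu_{am}\le\varepsilon+1/2-K\varepsilon$. Part 1 shows that the sharp interval is no shorter. ∎

## B Proof of Proposition 2: point identification

We use a fooling-set argument, as in communication complexity (Kushilevitz and Nisan, 1997). Let $H=\{0,\dots,h-1\}$ and $F_l=E^{01}_l\cap D^1_l$. Each $F_l$ has mass $1/J$, and it is disjoint from $D^1_s$ unless $s-l\in H$.

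For $l\ne l'$, at least one of $l'-l$ and $l-l'$ is outside $H$. Hence $F_l$ and $F_{l'}$ are disjoint, and the $J$ events $F_l$ partition the population. It follows that
$$D^1_s\subseteq\bigcup_{l:\,s-l\in H}F_l .$$
Both sides have mass $1/2$, so they are equal.

The index sets for $s=0$ and $s=h$ are complementary. Thus $D^m_0$ and $D^m_h$ partition the population for each $m$. Intersecting with $E^{am}_l$ and averaging over $l$ gives the result. ∎

## C Proof of Proposition 3: the family $P(C)$

### C.1 Properties of $\omega$

Directly from its definition, $\omega$ is positively homogeneous and subadditive, and $\omega(C)$ is at least the largest entry of $C$. A binary $n\times n$ matrix has $\omega\le n$, by decomposition into rows. A Kronecker product of rectangles is a rectangle, so $\omega(C\otimes C')\le\omega(C)\omega(C')$. Finally,
$$|\omega(C)-\omega(C')|\le\sum_{j,j'}|C_{jj'}-C'_{jj'}|.\tag{6}$$
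To see (6), change one entry at a time. To raise an entry by $t$, add a one-cell rectangle with weight $t$. To lower it by $t$, take total weight $t$ from the rectangles containing that cell, and replace each by at most two rectangles that partition its other cells. Either operation adds at most $t$ to the total weight.

### C.2 Compatibility

Take an optimal decomposition $C=\sum_R\lambda_RR$. Split the population into halves $\Omega_0$ and $\Omega_1$. Within $\Omega_b$, choose disjoint groups $G$ of mass $\kappa$ and $G_{iR}$ of mass $\kappa\lambda_R$, for $1\le i\le k$. They fit because their total mass is $\kappa(1+k\omega(C))\le1/2$. Also choose $T\subset\Omega_b$ of mass $1/4$ that contains $G$.

On $\Omega_b$, set $B(s)=1-b$, with two exceptions:

- On $T$, set $B(r_b)=b$.
- On $G_{iR}$ with $R=uv^\top$, set $B((i,j'))=b$ whenever $v_{j'}=1$.

Then $\pi_{b.r_b}=1/4+1/2$ and $\pi_{b.z}=1/2$. At a level $(i,j')$, the exceptions in the two halves have equal mass, so $\pi_{b.(i,j')}=1/2$.

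The events $E^{0b}_l$ are placed inside $\Omega_b$. Let $E^{0b}_0=G$. For $l=(i,j)$, start with the union of those $G_{iR}$ for which $u_j=1$. Its mass is at most $\kappa\omega(C)\le\kappa$. Add enough of $G$ to make $\Pr(E^{0b}_l\cap T)=\kappa$.

This gives $p_{1b.0sl}=\kappa$ at $s=r_b$. For $l=(i,j)$ and $s=(i,j')$, it gives $\kappa\sum_R\lambda_Ru_jv_{j'}=\kappa C_{jj'}$. All other entries are zero. Obtain $E^{1b}_l$ by intersecting $E^{0b}_l$ with an independent event of probability $\theta$. The resulting model generates $P(C)$.

The entries of $C$ are at most 1, so every attack rate is at most $2\kappa=1/(k+1)$. For the same reason, the maximum in (1) is $\theta^a\kappa$, attained at $r_m$. The upper expression in (1) equals $\theta^a\kappa+1/4\le3/8$ at $r_m$ and is at least $1/2$ elsewhere. This proves part 1.

### C.3 Sharpness of the original bounds

If $\omega(C)\le1/3$, the groups in $\Omega_b$ have total mass at most $\kappa(1+k/3)\le1/4$, because $k\ge3$. Choose $T$ to contain all of them. Then $\Pr(E^{ab}_l)=\theta^a\kappa$ for every $l$.

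The set $\Omega_m\setminus T$ has mass $1/4$, lies in $N_m$, and is disjoint from every $E^{am}_l$. Adding portions of it, separately for each $(a,m)$, attains every point of $\mathcal B^*$. This proves part 2.

### C.4 Near identification

Take any model generating $P'$, fix $m$, and write $D_s=D^m_s$. Obtain $E_l$ from $E^{0m}_l$ by removing every $D_s$ for which $p_{1m.0sl}=0$ in $P(C)$. This removes mass at most $K\xi$. Hence $\Pr(E_l\cap D_s)$ is within $(K+1)\xi$ of the corresponding entry of $P(C)$. Define
$$V_0=E_0\cap D_{r_m},\qquad V_i=\Big(\bigcup_jE_{(i,j)}\Big)\cap\Big(\bigcup_{j'}D_{(i,j')}\Big),\quad 1\le i\le k.$$

The event $E_0$ meets no $D_{(i,j')}$, and $E_{(i,j)}$ meets no $D_{(i',j')}$ with $i'\ne i$. Thus $V_0,\dots,V_k$ are disjoint. They lie in $\bigcup_sD_s$, so they are also disjoint from $N_m$. No $E_l$ meets $D_z$, and neither does $N_m$. Consequently,
$$\Pr(N_m)+\sum_{i=0}^k\Pr(V_i)\le\frac12+\xi=(k+1)\kappa+\xi.\tag{7}$$

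For $i\ge1$, consider the random matrix with entries $\mathbb I(E_{(i,j)})\,\mathbb I(D_{(i,j')})$. It is a rectangle on $V_i$ and zero elsewhere. Its expectation therefore has a decomposition into rectangles of total weight $\Pr(V_i)$. This expectation is entrywise within $(K+1)\xi$ of $\kappa C$, so (6) gives
$$\Pr(V_i)\ge\kappa\omega(C)-n^2(K+1)\xi .$$
Also $\Pr(V_0)\ge\kappa-(K+1)\xi$. Substituting into (7),
$$\Pr(N_m)\le k\kappa(1-\omega(C))+\{1+(kn^2+1)(K+1)\}\xi .$$

By (3), $\Pr(E^{am}_0)\le\Pr(N_m)+\theta^a\kappa+K\xi$. The strata $l\ne0$ contribute at most $\delta\kappa/2+\xi$ to $\mu_{am}$. The upper bound in part 3 follows because $k\kappa\le1/2$ and
$$(kn^2+1)(K+1)+K+2\le K^3 .$$
The last inequality uses $kn^2+1\le K^2/3$ and $K\ge6$. The lower bound follows from $\Pr(E^{am}_l)\ge\Pr(E^{am}_l\cap D_{r_m})\ge\theta^a\kappa-\xi$. ∎

## D Proof of Proposition 4: LP-based procedures

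The *nonnegative rank* of a matrix is the least inner dimension of a factorization into two nonnegative matrices. We use the following published result.

**Lemma 1** (Braun et al., 2015, Section 3). *There is $c_0>0$ such that the following holds for all large $n$. A nonnegative matrix indexed by $x,y\in\{0,1\}^n$, whose entries equal $3$ when $x^\top y=0$ and $2$ when $x^\top y=1$, has nonnegative rank at least $2^{c_0n}$.*

Consider a valid LP procedure of size $r$. Let $\mathcal Q$ be the set of $C\ge0$ for which its output at $P(C)$ contains $\mathcal B^*$. Outputs are convex, so it is equivalent to require that they contain the 16 vertices of $\mathcal B^*$. The map $C\mapsto P(C)$ is affine. Taking one copy of the system for each vertex therefore expresses $\mathcal Q$ as the projection of a polyhedron with at most $16r+n^2$ inequalities.

By validity and part 2 of Proposition 3, $\mathcal Q$ contains every $C$ with $\omega(C)\le1/3$. Suppose that it contains no $C$ with $\omega(C)=1$. Since $\mathcal Q$ is convex and contains $0$, homogeneity gives $\omega<1$ throughout $\mathcal Q$.

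For $x\in\{0,1\}^n$, take the linear functional used by Fiorini et al. (2015),
$$\phi_x(C)=\sum_jx_jC_{jj}-\sum_{j\ne j'}x_jx_{j'}C_{jj'} .$$
For a rectangle $uv^\top$, put $t=\sum_jx_ju_jv_j$. Then $\phi_x(uv^\top)\le t-t(t-1)\le1$. Hence $\phi_x(C)\le\omega(C)$, and $1-\phi_x\ge0$ on $\mathcal Q$.

For every $y\in\{0,1\}^n$, the matrix $yy^\top/3$ belongs to $\mathcal Q$, and
$$3\{1-\phi_x(yy^\top/3)\}=2+(1-x^\top y)^2.\tag{8}$$

We now apply the factorization argument of Yannakakis (1991). By Farkas' lemma, on the polyhedron above, $1-\phi_x$ equals a nonnegative constant plus a nonnegative combination of the slacks of the inequalities. The coefficients depend only on $x$. For each $y$, evaluate these slacks at one point projecting to $yy^\top/3$. This factors the matrix (8) with inner dimension at most $16r+n^2+1$.

Lemma 1 gives $16r+n^2+1\ge2^{c_0n}$. For large $n$, this is impossible if $r\le2^{c_0n/2}$. Hence $\mathcal Q$ contains some $C$ with $\omega(C)=1$, and the result holds with $c=c_0/2$. ∎

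## E Proof of Proposition 5: polynomial-time procedures

For a graph on $d$ vertices, let $\chi$ be its chromatic number. Its fractional chromatic number $\chi_f$ is the maximum of $\sum_if_i$ over nonnegative vertex weights that sum to at most 1 on every independent set. We use two published results:

- $\chi\le(1+\ln d)\chi_f$ (Lovász, 1975).
- For every fixed $\eta>0$, it is NP-hard to approximate $\chi$ within a factor $d^{1-\eta}$ (Zuckerman, 2007).

### E.1 A matrix that encodes coloring

The next lemma adapts the lexicographic product method of Chalermsook et al. (2014) to $\omega$. Let $I$ and $O$ be the $d\times d$ identity and all-ones matrices. Let $W$ be $O$ minus the adjacency matrix of the graph.

**Lemma 2.** *The binary matrix $C=I\otimes W+(W-I)\otimes O$ satisfies $\chi_f^2\le\omega(C)\le6d\chi$.*

*Proof.* Take a rectangle with positive weight in a decomposition of $C$. Let $X$ be the set of indices $(i,j)$ whose diagonal cell it contains. Then $C=1$ on $X\times X$. The first coordinates in $X$ therefore form an independent set, and so do the second coordinates paired with any fixed first coordinate.

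For optimal weights $f$, it follows that $\sum_{(i,j)\in X}f_if_j\le1$. Every diagonal entry of $C$ is 1. Summing over the weighted rectangles gives $\chi_f^2\le\sum_R\lambda_R$.

For the upper bound, fix a coloring with $\chi$ colors, and let $Q_{ii'}$ indicate that $i$ and $i'$ have the same color. Then $I\le Q\le W$ entrywise, and
$$C=Q\otimes W+(Q-I)\otimes(O-W)+(W-Q)\otimes O .$$
Using one rectangle per color gives $\omega(Q)\le\chi$.

Next, split a color class by independent fair coins into two sets, with indicator vectors $u$ and $v$. The matrix $4E(uv^\top)$ is the block of $Q-I$ for that class. Thus $\omega(Q-I)\le4\chi$.

The matrices $W$, $O-W$ and $W-Q$ are binary, so each has $\omega\le d$. Therefore $\omega(C)\le\chi d+4\chi d+d\le6d\chi$. ∎

### E.2 The reduction

Say that the algorithm *improves* at an input if one of its three intervals fails to contain (4). Suppose that a valid polynomial-time algorithm improves at every nearly identifying rational input with $n$ sufficiently large.

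Given a large graph, form the matrix $C$ of Lemma 2, with $n=d^2$. It satisfies $1\le\omega(C)\le n$. Run the algorithm on $P(tC)$ for
$$t=\frac{\delta\kappa}n,\ \frac{2\delta\kappa}n,\ \frac{3\delta\kappa}n,\ \dots,$$
and stop at the first value $t^*$ at which it improves.

Each step raises $\omega(tC)$ by at least $\delta\kappa/n$ and at most $\delta\kappa$. The last value of $t$ with $\omega(tC)\le1$ therefore gives a nearly identifying input, and is reached within $n/(\delta\kappa)$ steps. The search stops by then, so it takes polynomial time and uses only compatible inputs.

By validity and part 2 of Proposition 3, the search cannot stop while $\omega(tC)\le1/3$. Hence
$$\omega(C)\le1/t^*<3\omega(C).$$
Lemma 2 and the inequality of Lovász now give
$$\chi\le\frac{1+\ln d}{\sqrt{t^*}}\le(1+\ln d)\sqrt{18d\chi}\le(1+\ln d)\sqrt{18d}\;\chi .$$
We have approximated $\chi$ in polynomial time within a factor $O(\sqrt d\log d)$. By the theorem of Zuckerman, this implies P = NP. ∎
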